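\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\set}{\mathit{set}}
\newcommand{\NatSet}{\mathit{NatSet}}
\newcommand{\Cls}{\mathit{Cls}}
\newcommand{\TP}{\mathit{TransfP}}
\newcommand{\Defs}{\mathit{Defs}}
\newcommand{\InDefs}{\mathit{InDefs}}
\newcommand{\NewDefs}{\mathit{NewDefs}}
\newcommand{\ty}{\mathtt{y}}
\newcommand{\tn}{\mathtt{n}}
\newcommand{\nil}{[\,]}
\newcommand{\la}{\leftarrow}
\begin{document}

\title{A Short Proof for the Unfold/Fold Synthesis\\
of Logic Programs from WS1S Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fioravanti, Pettorossi, and Proietti gave an unfold/fold strategy which
turns every formula of the Weak Monadic Second Order theory of one
successor (WS1S) into an equivalent definite logic program that terminates
on ground queries. For closed formulas the strategy is a decision procedure.
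We give a short, self-contained proof of its termination and correctness.
The proof consists of one lemma on unfolding and one induction on the size of
a witness. It uses neither automata nor a general correctness theorem for
unfold/fold transformations.
\end{abstract}

\section{Introduction}

The Weak Monadic Second Order theory of one successor (WS1S) speaks about
natural numbers and finite sets of natural numbers. It was shown to be
decidable by translating formulas into finite automata~\cite{Buc60,Elg61}.

Fioravanti, Pettorossi, and Proietti~\cite{FPP03} showed that program
transformation can take the place of automata. They write a formula as a list
of non-recursive definitions and apply an unfold/fold strategy to that list.
Their main result (Theorems~4 and~5 of~\cite{FPP03}) is that the strategy
always halts, and returns an equivalent definite program which terminates on
ground queries.

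Their proof combines two mutually dependent syntactic lemmas, a counting
argument, and a general theorem, stated without proof, on the preservation of
perfect models by unfolding and folding. This last ingredient is the deep one.
As stated in~\cite{FPP03}, it is in fact refuted by a later example of Seki
(see Section~\ref{sec:rules}). Corrected versions are
known~\cite{Sek10,PPS10}, and they require an analysis of arbitrary
transformation sequences on programs with negation.

In this paper we show that no such theorem is needed. Unfolding a definition
strips the outermost constructor from the value of \emph{every} variable,
including the existential ones. Hence the bodies stay within a fixed finite
set, while the witnesses get smaller. The first fact gives termination and
the second gives correctness. Our contributions are as follows.

(1) We describe the whole Unfolding phase of the strategy by a single
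equivalence (Lemma~\ref{lem:unfold}).

(2) From this we derive both theorems of~\cite{FPP03} at once
(Theorem~\ref{thm:main}). We treat the same strategy and the same inputs,
namely any hierarchy of typed definitions over a regular program whose nullary
predicates are already decided and whose type predicates are the standard ones.

(3) We obtain the synthesis and decision results for all of WS1S
(Corollaries~\ref{cor:synth} and~\ref{cor:decide}), using only elementary
facts about unification and least Herbrand models~\cite{Llo87}.

Sections~\ref{sec:ws1s}--\ref{sec:rules} recall the setting of~\cite{FPP03}.
The new proof is in Section~\ref{sec:synth}.

\section{The Theory WS1S}\label{sec:ws1s}

There are \emph{individual variables} $N,N_1,\ldots$ and \emph{set variables}
$S,S_1,\ldots$ We write $X,Y$ for variables of either type, and
$\bar X,\bar Y$ for lists of them. Terms and formulas are given by
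\[
n ::= 0 \mid N \mid s(n), \qquad
\varphi ::= n_1\leq n_2 \mid n\in S \mid \neg\varphi \mid
\varphi_1\wedge\varphi_2 \mid \exists X\,\varphi .
\]
In the standard interpretation $\mathcal N$, individual variables range over
the natural numbers and set variables over the finite sets of natural numbers.
The symbol $s$ is the successor, and $0$, $\leq$, $\in$ have their usual
meaning.

\section{From WS1S Formulas to Normal Logic Programs}\label{sec:translate}

Programs are finite sets of clauses, and clauses are taken up to renaming of
variables. A body is read as a set of literals, the empty body being
$\mathit{true}$. We fix a Herbrand universe containing all the terms used
below, and write $M(P)$ for the least Herbrand model of a definite
program~$P$.

The number $k$ is represented by $s^k(0)$. A list $[b_0,\ldots,b_{m-1}]$ over
$\{\ty,\tn\}$ represents the set $\{k<m \mid b_k=\ty\}$. The five \emph{type
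clauses} are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\nat(0)\la & \nat(s(N))\la\nat(N) & \\
\set(\nil)\la & \set([\ty|S])\la\set(S) & \set([\tn|S])\la\set(S).
\end{array}
\]
The \emph{type atom} of $N$ is $\nat(N)$, and that of $S$ is $\set(S)$. The
program $\NatSet$ consists of the type clauses together with
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
0\leq 0\la & 0\leq s(N)\la & s(N_1)\leq s(N_2)\la N_1\leq N_2\\
0\in[\ty|S]\la & s(N)\in[\ty|S]\la N\in S & s(N)\in[\tn|S]\la N\in S .
\end{array}
\]

A \emph{(natset-typed) definition} is a clause $p(\bar X)\la B$ such that:
(i)~the variables $\bar X$ are distinct, (ii)~every argument of a literal of
$B$ has the form $s^j(0)$, $s^j(N)$, or $S$, with $j\geq 0$, and (iii)~$B$
contains the type atom of every variable of the clause.

A sequence $D_1,\ldots,D_r$ of definitions is a \emph{hierarchy over} a
definite program $P$ if the head predicate of each $D_i$ occurs neither in
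$P,D_1,\ldots,D_{i-1}$ nor in the body of $D_i$. The perfect
model~\cite{ApB94} $M(P\cup\{D_1,\ldots,D_r\})$ is then built from $M(P)$ in
$r$ steps. Step $i$ adds the heads of those ground instances of $D_i$ whose
bodies are true in the model built so far. This description is all we use of
perfect models.

\medskip\noindent
\textbf{The Typed Lloyd-Topor Transformation.}
Let $\varphi$ have free variables $\bar X$, and let $f$ be a new predicate.
Rename bound variables apart, cancel double negations, and move to the front
the quantifiers which are not under a negation. This puts $\varphi$ in the
form $\exists\bar Y(\lambda_1\wedge\ldots\wedge\lambda_m)$, where each
$\lambda_j$ is a literal or the negation of a shorter non-atomic formula
$\psi$. Translate each such $\psi$ recursively, using a new predicate $g$, and
replace $\psi$ by the atom $g(\bar Z)$ on its free variables. Finally, append
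the clause with head $f(\bar X)$ whose body consists of the resulting literals
and the type atoms of their variables. The result is a hierarchy over
$\NatSet$, denoted by $\Cls(f,\varphi)$.

\begin{lemma}\label{lem:lt}
For all ground terms $\bar t$, we have
$f(\bar t)\in M(\NatSet\cup\Cls(f,\varphi))$ iff $\bar t$ represents values
of the types of $\bar X$ which satisfy $\varphi$ in $\mathcal N$.
\end{lemma}

\begin{proof}
By induction on the length of $\varphi$. The type atoms restrict the variables
of the last clause to representations, and every value has a representation.
On representations, the $j$-th literal has the truth value of $\lambda_j$,
by the clauses for $\leq$ and $\in$ or by the inductive hypothesis. The
variables which are not in the head are read existentially. \qed
\end{proof}

In~\cite{FPP03} the right-hand side of this equivalence is expressed as the
truth in $M(\NatSet)$ of $\varphi$ with all variables guarded by type atoms.

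\section{The Transformation Rules}\label{sec:rules}

We recall the rules in the form in which the strategy applies them.

\smallskip\noindent
\textbf{R1. Definition.} Add a clause $q(\bar X)\la B$, where $q$ is a new
predicate and $\bar X$ are distinct variables of $B$.

\smallskip\noindent
\textbf{R2. Unfolding.} Let $K_j\la B_j$, for $j=1,\ldots,m$, be the clauses
of the current program, renamed apart, whose heads unify with an atom $A$. Let
$\vartheta_j$ be the most general unifiers. A clause $H\la A\wedge G$ is
replaced by the clauses $(H\la B_j\wedge G)\vartheta_j$. A clause
$H\la\neg A\wedge G$ is replaced by one clause with head $H$ for each disjunct
of the disjunctive normal form of
$\neg(B_1\vartheta_1\vee\ldots\vee B_m\vartheta_m)\wedge G$. The second
replacement is \emph{legal} only if, for all $j$, $A=K_j\vartheta_j$ and every
variable of $B_j$ occurs in $K_j$.

\smallskip\noindent
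\textbf{R3. Folding.} Replace $H\la B$ by $H\la q(\bar X)$, where
$q(\bar X)\la B$ has been introduced by R1 and $\bar X$ lists the variables
common to $H$ and $B$.

\smallskip\noindent
\textbf{R4. Propositional Simplification.} Let $p$ be a nullary predicate
which depends on nullary predicates only. Delete its clauses, and add $p\la$
if $p$ was true.

\medskip
Theorem~3 of~\cite{FPP03} asserts that the rules preserve the perfect model,
provided that each definition used for folding is unfolded w.r.t.\ an atom of
the initial program. The following example of Seki~\cite{Sek10}, as reported
in~\cite[Example~2]{PPS10}, shows that this proviso is too weak. Over the
program $\{a\la,\ e\la\neg a,\ e\la e\}$, define the true atom $p$ by
$p\la a\wedge\neg e$. Unfolding $a$ and then $\neg e$ reproduces this clause.
Folding then gives $p\la p$, and $p$ has become false. The strategy below
never behaves in this way, and our proof assumes nothing about the
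correctness of the rules.

\section{The Synthesis Method}\label{sec:synth}

The method translates $\varphi$ into $\Cls(f,\varphi)$ and then transforms
these definitions into clauses of the following shape.

A \emph{pattern} is one of $0$, $s(N)$, $\nil$, $[\ty|S]$, $[\tn|S]$. A clause
is \emph{regular (natset-typed)} if it has the form
\[
p(h_1,\ldots,h_k)\la \qquad\mbox{or}\qquad p(h_1,\ldots,h_k)\la q(\bar X),
\]
where the $h_j$ are patterns sharing no variables and $\bar X$ are distinct
variables of the head. A program of regular clauses is \emph{regular}. It is
also \emph{settled} if every clause with a nullary head is a unit clause. The
program $\NatSet$ is regular and settled. A program \emph{terminates} for a
query if all SLD-derivations of the query are finite.

\medskip\hrule\medskip\noindent
\textbf{The Unfold/Fold Strategy}~\cite{FPP03}.

\smallskip\noindent
\emph{Input}: a settled regular program $P$ whose clauses for $\nat$ and
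$\set$ are the type clauses, and a hierarchy $D_1,\ldots,D_r$ over $P$.
\emph{Output}: $\TP$.

\smallskip\noindent
$\TP:=P$; \ $\Defs:=\emptyset$;

\noindent
\textsc{for} $i=1,\ldots,r$ \textsc{do}

$\Defs:=\Defs\cup\{D_i\}$; \ $\InDefs:=\{D_i\}$;

\textsc{while} $\InDefs\neq\emptyset$ \textsc{do}
\begin{enumerate}
\item[(1)] \emph{Unfolding.} In each clause of $\InDefs$, unfold (i)~every
positive literal once, then (ii)~every negative literal once, and then
(iii)~ground literals until none is left. Afterwards merge repeated literals.
\item[(2)] \emph{Definition-Folding.} Fold each non-unit clause so obtained.
Use a definition in $\Defs$ if R3 applies with one, and otherwise introduce
one by R1. Let $\NewDefs$ be the set of definitions introduced.
\item[(3)] Add the unit clauses and the folded clauses to $\TP$;\\
$\Defs:=\Defs\cup\NewDefs$; \ $\InDefs:=\NewDefs$
\end{enumerate}

\textsc{end while};

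apply R4 to all nullary predicates of $\TP$

\noindent
\textsc{end for}
\medskip\hrule\medskip

The predicates introduced at Point~(2) are called \emph{auxiliary}. They are
chosen to differ from all predicates of the input. An iteration of the
\textsc{for} loop is called a \emph{round}.

\begin{remark}
We have made two conventions of~\cite{FPP03} explicit. First, the requirement
on $\nat$ and $\set$ is not listed there among the input conditions, but it is
used whenever a type atom is unfolded. Second, $\NatSet$ is written there with
the heads $0\leq N$ and $s(N)\in[B|S]$, which are not regular. We have
expanded each into its two regular instances. The two versions agree on
well-typed atoms with non-variable arguments, so the strategy derives the same
clauses from $\Cls(f,\varphi)$ with either of them.
\end{remark}

\begin{lemma}\label{lem:regular}
\textup{(a)} A settled regular program terminates for every ground atom.
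\textup{(b)} Applying R4 to all nullary predicates of a regular program $R$ is
effective, and yields a settled regular program $R'$ with $M(R')=M(R)$.
\end{lemma}

\begin{proof}
(a) A resolution step replaces a ground atom either by nothing or by one
ground atom whose arguments have smaller total size.

(b) A regular clause with a nullary head is $p\la$ or $p\la q$, so the true
nullary atoms are found by a graph search. As $M(R)$ is a model of $R'$, we
have $M(R')\subseteq M(R)$. The two models therefore agree on nullary atoms,
since the true ones are unit clauses of $R'$. Thus $M(R')$ satisfies the
deleted clauses, and $M(R)\subseteq M(R')$. \qed
\end{proof}

Now fix a round $i$, and let $Q$ be the value of $\TP$ at its start. Suppose
that $Q$ is settled and regular, and that its clauses for $\nat$ and $\set$
are the type clauses. Let $d$ bound the nesting of $s$ in $D_i$. The
\emph{local terms} are
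\[
s^j(0),\quad s^j(N),\quad S
\qquad\mbox{($j\leq d$, and $N$, $S$ are variables of $D_i$).}
\]
Let $\Lambda$ be the \emph{finite} set of literals whose arguments are local
terms and whose predicate occurs in $Q$ or in the body of $D_i$. A definition
is \emph{local} if its body is a subset of $\Lambda$. In particular, $D_i$ is
local. The round defines no predicate of $\Lambda$, so these predicates are
always unfolded using the clauses of $Q$.

A \emph{split} of a body is a substitution $\theta$ on its variables such that
\[
N\theta\in\{0,\ s(N)\}, \qquad S\theta\in\{\nil,\ [\ty|S],\ [\tn|S]\}.
\]
It \emph{keeps} the variable $X$ if $X\theta$ is not ground. Notice that a
split reuses the names of the variables it keeps.

\begin{lemma}\label{lem:unfold}
On a local definition $H\la B$, the Unfolding phase is legal and terminates.
It produces the clauses $H\theta\la B'$, where $\theta$ ranges over the splits
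of $B$ and $B'$ over a finite set $\partial_\theta B$ of bodies, such that
\begin{equation}\label{eq:key}
M(Q)\models\forall\Bigl(B\theta\ \leftrightarrow
\bigvee_{B'\in\partial_\theta B}B'\Bigr).
\end{equation}
Each $B'$ is a set of non-ground literals of $\Lambda$. Its variables are
those kept by $\theta$, and it contains their type atoms.
\end{lemma}

\begin{proof}
Step~(i) chooses a clause for each positive literal and solves all the
resulting unification problems. Up to renaming, its outcome does not depend on
the order, so we take the type atoms first. This applies a split $\theta$, in
all possible ways, and rewrites the instantiated type atoms into the
equivalent type atoms of the kept variables.

Call a term \emph{exposed} if it is $0$, $\nil$, $s(u)$, $[\ty|u]$, or
$[\tn|u]$, with $u$ a local term. For every argument $t$ in $B$, the term
$t\theta$ is exposed. Indeed, if the variable of $t$ is kept, we may take
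$u=t$, because $s^j(s(N))=s(s^j(N))$. Otherwise $t\theta$ is $\nil$ or
$s^j(0)$ with $j\leq d$. Ground local terms are exposed as well.

Let $A$ be an atom with exposed arguments. The head of a regular clause either
has $A$ as an instance or does not unify with $A$. Hence unfolding $\neg A$ is
legal, and unfolding $A$ binds no variable of $A$. An atom is in $M(Q)$ iff it
is the head of a ground instance of a clause of $Q$ with a true body, so
\[
M(Q)\models\forall(A\leftrightarrow A_1\vee\ldots\vee A_m),
\]
where the $A_j$ are the instantiated bodies of the matching clauses. Each
$A_j$ is $\mathit{true}$ or an atom whose arguments are among the terms $u$
above, and such an atom is in $\Lambda$. Every remaining step of the phase
thus rewrites a body by an equivalence of this kind and distributes $\wedge$
over $\vee$. This proves~(\ref{eq:key}) and $B'\subseteq\Lambda$. No variable
is introduced, and the type atoms of the kept variables, being non-ground,
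survive Step~(iii).

Finally, weigh a ground literal by the size of the SLD-tree of its atom, which
is finite by Lemma~\ref{lem:regular}(a). Each unfolding in Step~(iii) replaces
a clause by finitely many clauses of smaller total weight. So Step~(iii)
terminates. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be a settled regular program whose clauses for $\nat$ and $\set$ are
the type clauses, and let $D_1,\ldots,D_r$ be a hierarchy over $P$. Then the
strategy performs legal steps only and terminates. Moreover:
\begin{enumerate}
\item[\textup{(1)}] $\TP$ is regular;
\item[\textup{(2)}] each nullary predicate $p$ has in $\TP$ either no clause
or just $p\la$;
\item[\textup{(3)}] $M(\TP)$ and $M(P\cup\{D_1,\ldots,D_r\})$ contain the same
ground atoms of every non-auxiliary predicate;
\item[\textup{(4)}] $\TP$ terminates for every ground atom.
\end{enumerate}
\end{theorem}

\begin{proof}
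We show that each round terminates and preserves the following invariant,
which holds initially:
\[
\TP\mbox{ is settled and regular, and } M(\TP)=M(P\cup\Defs).
\]
Here $\Defs$, in order of introduction, is a hierarchy over $P$. The clauses
for $\nat$ and $\set$ never change. The invariant gives (1) and (2). It gives
(3) because no $D_i$ mentions an auxiliary predicate, and (4) by
Lemma~\ref{lem:regular}(a). So fix a round, with $Q$ and $\Lambda$ as above.

\smallskip\noindent
\emph{Termination.} Since $D_i$ is local, by Lemma~\ref{lem:unfold} all
definitions of the round are local. Apart from the head predicate, there are
only finitely many local definitions. Every pass of the \textsc{while} loop,
except the last, adds to $\Defs$ one which was missing. Hence the loop stops.

Let $R$ be the value of $\TP$ at that point. It consists of $Q$ and, for each
definition $H\la B$ of the round, each split $\theta$, and each
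$B'\in\partial_\theta B$, the clause
\begin{equation}\label{eq:clauses}
\begin{array}{ll}
H\theta\la & \quad\mbox{if $B'$ is empty,}\\
H\theta\la q(\bar X) & \quad\mbox{otherwise, where $q(\bar X)\la B'$ is in $\Defs$}
\end{array}
\end{equation}
and $\bar X$ lists the variables of $H\theta$. These clauses are regular,
because the arguments of $H$ are distinct variables.

Let $I=M(P\cup\Defs)$, for the present value of $\Defs$. It extends $M(Q)$
only by atoms of the predicates defined in this round. So $I$ satisfies $Q$
and the equivalences~(\ref{eq:key}). By Lemma~\ref{lem:regular}(b), it remains
to prove that $M(R)=I$.

\smallskip\noindent
\emph{Soundness}: $M(R)\subseteq I$. Take a ground instance of a
clause~(\ref{eq:clauses}) whose body is true in $I$. It extends to a true
instance of $B'$, by the definition of $q$ if $B'$ is not empty. By
(\ref{eq:key}) that instance of $B\theta$ is true, and hence so is the
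instance of $H\theta$. Thus $I$ is a model of $R$.

\smallskip\noindent
\emph{Completeness}: $I\subseteq M(R)$. As $M(Q)\subseteq M(R)$, it suffices
to prove the following. If $H\la B$ is in $\Defs$ and $\sigma$ is a ground
substitution on its variables with $I\models B\sigma$, then
$H\sigma\in M(R)$. We use induction on the total size $|\sigma|$ of the terms
assigned by the \emph{witness} $\sigma$.

For a definition of an earlier round we already have $H\sigma\in M(Q)$. For a
definition of this round, the type atoms of $B$ force $\sigma=\theta\sigma'$,
where $\theta$ is a split and $\sigma'$ is a ground substitution on the kept
variables. By~(\ref{eq:key}), $I\models B'\sigma'$ for some
$B'\in\partial_\theta B$. If $B'$ is empty, then $H\theta\la$ is in $R$ and we
are done. Otherwise $B'$ contains a kept variable, so $|\sigma'|<|\sigma|$.
The inductive hypothesis, applied to $q(\bar X)\la B'$, gives
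$q(\bar X)\sigma'\in M(R)$. By~(\ref{eq:clauses}),
$H\sigma=H\theta\sigma'\in M(R)$. \qed
\end{proof}

Taking $P=\NatSet$ and the hierarchy $\Cls(f,\varphi)$, and using
Lemma~\ref{lem:lt}, we get the synthesis result.

\begin{corollary}\label{cor:synth}
For every WS1S formula $\varphi$, the method computes a regular definite
program which terminates for every ground query $f(\bar t)$. The query
succeeds iff $\bar t$ represents values of the appropriate types which satisfy
$\varphi$ in $\mathcal N$.
\end{corollary}

\section{Deciding WS1S}\label{sec:decide}

When $\varphi$ is closed, $f$ is nullary. By Point~(2) of
Theorem~\ref{thm:main}, its truth value can be read off the output.

\begin{corollary}\label{cor:decide}
A closed WS1S formula is true in $\mathcal N$ iff the program computed for it
contains the clause $f\la$. Hence the method decides WS1S.
\end{corollary}

\begin{example}
The formula $\neg\exists N\,s(N)\leq N$ is translated into
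\[
D_1:\ g\la\nat(N)\wedge s(N)\leq N, \qquad D_2:\ f\la\neg g .
\]
Let $B$ be the body of $D_1$. For the split $N\mapsto 0$ we have
$\partial_\theta B=\emptyset$, since no head matches $s(0)\leq 0$. For
$N\mapsto s(N)$ we have $\partial_\theta B=\{B\}$. The first round therefore
produces only $g\la g$, which R4 deletes. The second round produces $f\la$, so
the formula is true. The completeness argument explains why folding into
$g\la g$ loses nothing: every witness for $g$ would yield a smaller one.
\end{example}

\section{Related Work and Conclusions}

The strategy, the notions of regular clause and typed definition, and the
statement of Theorem~\ref{thm:main} are due to Fioravanti, Pettorossi, and
Proietti~\cite{FPP03}, who build on~\cite{PeP00}. The idea of bounding the
literals of new definitions is also theirs. Our contribution is the proof.
Lemma~\ref{lem:unfold} replaces their two mutually dependent lemmas and their
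estimates of heights and numbers of variables. The soundness and completeness
paragraphs replace the general correctness theorem.

Justifying folding by a well-founded measure is an old idea, which goes back
to Tamaki and Sato~\cite{TaS84} and is developed in general form
in~\cite{PeP08}. Seki~\cite{Sek10} and Pettorossi, Proietti, and
Senni~\cite{PPS10} give correctness theorems which allow negative unfolding.
Those theorems cover many sequences which our argument does not, and they
involve applicability conditions on negative unfolding or on strata. For the
present strategy we need only the size of a witness, because negation is
always evaluated in the fixed model $M(Q)$. Our splits resemble the
instantiation rule of~\cite{PPS10}, applied to all variables together. Limet
and Salzer~\cite{LiS06} use unfolding and definition introduction in a related
way, to obtain closure properties of tree tuple languages.

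The existence of a program as in Corollary~\ref{cor:synth} can also be derived
from the automata proof~\cite{Buc60,Elg61}, although that proof does not
address the strategy. It uses separate constructions for conjunction,
negation, and projection, and projection needs a correction for witnesses
which are longer than the free arguments (see~\cite{Fie17} for a recent
account). The sets $\partial_\theta B$ are analogous to the derivatives of
Brzozowski~\cite{Brz64} and the partial derivatives of
Antimirov~\cite{Ant96}, and Traytel~\cite{Tra15} decides WS1S by taking
derivatives of whole formulas. These methods rest on the same finite-state
phenomenon as ours. In our proof, one equivalence deals with conjunction and
negation, and projection is the omission of a variable from a head. Finiteness
holds because bodies are subsets of $\Lambda$. Long witnesses need no separate
argument, since the induction continues through the nullary predicates after
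the arguments have been consumed.

We have not changed the algorithm, and we claim no improvement in its
complexity.

\end{document}
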